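# A Short Proof of Amari's Convergence Theorem under Explicit Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Amari's convergence theorem says that probabilistic descent with a small fixed learning constant leaves the weight vector near the optimum, with high probability, at each sufficiently late time. The original argument bounds a time average, and reaches individual times through a limit whose existence is not verified. We give a direct proof for a risk whose only stationary point is its minimum, by iterating one inequality for a truncated square. We assume the two uniform bounds of the original proof and, in place of the limit, a second-moment bound on the change of the risk. Many stationary points are also treated, provided that the risk is bounded near them and the probability of making no correction is bounded below. For the linear classifier with a distance loss, scale invariance requires the statement to be amended. Under a smoothness condition, we prove it for rescaled weights when the patterns have densities and are nonseparable, and for the direction of unrescaled weights when the stationary values fill no interval.**

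*Index Terms*—**Adaptive pattern classifier, constant learning rate, convergence of learning, negative drift, nonseparable patterns, stochastic gradient descent.**

## I. Introduction

An error-correcting classifier with a fixed learning constant does not come to rest when the pattern classes overlap. One may still ask that its weight vector be probably near the optimum whenever learning is stopped. Amari [1, Theorem 2] asserted this for probabilistic descent, now called stochastic gradient descent. He estimated the mean change of the risk in one step and summed over time. This summation, which is still the standard argument [2], bounds only the time average of the probability of being far from the optimum. For individual times, [1] takes that probability to converge, referring to Doob [3] without checking any hypothesis. The difficulty of the theorem lies in this step.

Short arguments for individual times are known when some function of the risk contracts geometrically. This is so under the Polyak–Łojasiewicz inequality [4], and also when the increments have exponential moments, as in Hajek's drift analysis [5]. Neither is assumed in [1]. The differential-equation method [6], [7] is more general, but needs weak convergence of processes. The work closest to ours is that of Pemantle and Rosenthal [8]. They bound a sequence with negative drift at each time, assuming moments of order greater than two, by a last-exit decomposition and Burkholder's inequality.

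We shall keep the two uniform bounds used in [1] and add only a second-moment bound. The excess of the risk over a fixed level is squared, and the square is truncated at a height which rises linearly as time runs backward. One elementary inequality is then iterated, and the theorem follows for a unimodal risk. This proof needs no stopping time, martingale theorem, invariant measure, or limiting differential equation. Squaring is an old device of queueing theory [9], and a linear boundary occurs in [8]. We know of no earlier use of the present one-step inequality.

We next allow many stationary points, as footnote 5 of [1] does, for rules which leave the weights unchanged with probability bounded below and risks bounded near those points. Finally we examine the linear classifier under a smoothness condition. Its free scale must be dealt with before either the original proof or ours can apply.

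## II. Learning Rule and Assumptions

Let $x_0,x_1,\dots$ be independent, identically distributed labeled patterns. Let $\ell(x,W)\ge0$ be the loss, and let the risk $R(W)$ be its expectation. Starting from a fixed $W_0$, the rule is

$$W_{i+1}=W_i+\epsilon CH(x_i,W_i),\qquad H=-\nabla\ell, \tag{1}$$

where $C$ is positive-definite. The discriminant functions need not be linear.

We write $\delta$ for the change in one step, a bar for the mean given the present $W$, and $\mathsf E$ for the overall expectation. We assume that $R$ is differentiable and that the set $Z=\{\nabla R=0\}$ is not empty. Let $\rho(W)$ be the distance from $W$ to $Z$, and put

$$r=\nabla R^tC\nabla R,\qquad M_i=\Pr\{\rho(W_i)\ge\mu\}. \tag{2}$$

The assertion to be proved is that, for each $\mu>0$, $\limsup_i M_i\to0$ as $\epsilon\to0$.

The following conditions are to hold for all $W$ and all $0<\epsilon\le\epsilon_0$, with one constant $K>0$.

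- **(A1)** $\overline{\delta R}\le-\epsilon r+K\epsilon^2$.
- **(A2)** For each $\mu>0$ there is $\lambda(\mu)>0$ such that $r\ge\lambda(\mu)$ wherever $\rho\ge\mu$.
- **(A3)** $\overline{(\delta R)^2}\le K\epsilon^2$.

The first two are used in [1], although they are not listed as hypotheses. Condition (A1) is its inequality (24), and (A2) is its inclusion $U'_\lambda\supset U_\mu$. The latter follows from continuity of $r$ when the weights range over a compact set, and must otherwise be assumed.

The constant in (A1) comes from the curvature of $R$ and the second moment of $H$. Bounding these two quantities gives (A3) as well. Indeed, suppose that $\nabla R$ is $L$-Lipschitz, that $\overline{|H|^2}\le G^2$, and that the risk may be differentiated under the expectation, so that $\overline H=-\nabla R$. Then $|\nabla R|\le G$, and

$$\delta R\le\nabla R^t\delta W+\tfrac12L|\delta W|^2,\qquad (\delta R)^2\le G^2|\delta W|^2. \tag{3}$$

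Averaging, with $\delta W=\epsilon CH$, yields (A1) and (A3).

For example, consider a threshold on the real line, with loss equal to the distance of a misclassified pattern from it. If the class densities are bounded and positive, then $|H|\le1$, and $R'$ is Lipschitz and increases strictly through zero. All three conditions hold, and $Z$ is one point.

Sections III and IV use (1) only through these conditions. They apply to any time-homogeneous Markov chain on a set of weight vectors on which the conditions hold.

## III. Convergence Theorem

*Lemma:* Assume (A1) and (A3), and let $r\ge\lambda>0$ wherever $R>c$. Let $\epsilon\le\min\{\epsilon_0,\lambda/(2K)\}$ and $a=\epsilon\lambda/2$. Then, for all $b>0$ and $i\ge0$,

$$\Pr\{R(W_i)\ge c+b\}\le\frac{(R(W_0)-c)_+^2}{(b+ia)^2}+\frac{K\epsilon^2}{b^2}+\frac{2K\epsilon}{\lambda b}. \tag{4}$$

*Proof:* Put $Y=(R-c)_+$, and let $Y'$ be its value after one step. We have $Y'\le|Y+\delta R|$, and $\overline{\delta R}\le-a$ wherever $Y>0$. Hence

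$$\overline{Y'^2}\le Y^2-2aY+K\epsilon^2. \tag{5}$$

For $s>0$ put $\phi_s(Y)=\min(Y^2/s^2,1)$. We claim that

$$\overline{\phi_s(Y')}\le\phi_{s+a}(Y)+K\epsilon^2/s^2. \tag{6}$$

If $Y\ge s+a$, the right side is at least $1$. If $Y<s+a$, then

$$Y^2-2aY\le Y^2\Bigl(1-\frac{2a}{s+a}\Bigr)\le Y^2\Bigl(1-\frac{a}{s+a}\Bigr)^2=s^2\phi_{s+a}(Y),$$

and (6) follows on dividing (5) by $s^2$.

Now go back from time $i$ to time $0$, applying (6) with $s=b,\ b+a,\dots$ in turn:

$$\Pr\{Y_i\ge b\}\le\mathsf E\,\phi_b(Y_i)\le\phi_{b+ia}(Y_0)+K\epsilon^2\sum_{j\ge0}\frac1{(b+ja)^2}.$$

The sum is at most $1/b^2+1/(ab)$, which gives (4).

*Theorem 1:* Assume (A1)–(A3), and let $Z$ consist of one point $W_{\rm op}$, at which $R$ is minimum. Then, for each $\mu>0$,

$$\limsup_{i\to\infty}\Pr\{|W_i-W_{\rm op}|\ge\mu\}=O(\epsilon)\qquad(\epsilon\to0). \tag{7}$$

*Proof:* Put $\epsilon_1=\min\{\epsilon_0,\lambda(\mu)/(2K)\}$ and $b=\epsilon_1\lambda(\mu)/4$. If $\rho(W)\ge\mu$, a step with learning constant $\epsilon_1$ lowers the mean risk by at least $2b$, by (A1). No step goes below the minimum, so $R(W)\ge R(W_{\rm op})+2b$.

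Take $c=R(W_{\rm op})+b$, so that $M_i\le\Pr\{R(W_i)\ge c+b\}$. By continuity, $R\le c$ within some distance $\nu>0$ of $W_{\rm op}$. The lemma therefore applies with $\lambda=\lambda(\nu)$, and we let $i\to\infty$ in (4). ∎

Inequality (4) also exhibits the tradeoff between speed and accuracy found in [1]. Its first term is small once $i\epsilon$ is large, while the remainder is of order $\epsilon$.

The drift bound alone could not give such an inequality for general random sequences, as a variant of an example in [8, Section 3] shows. Let $1/\epsilon$ be an integer and $Y_0=0$, and let positive values fall by $\epsilon$ at each step. At time $N-k$, for $1\le k\le N$, let the value $0$ jump to $1+k\epsilon$ with probability $\epsilon^2/(1+k\epsilon)$. The drift is $-\epsilon$ above zero and $\epsilon^2$ at zero. Yet $\Pr\{Y_N\ge1\}\to1$ as $N\to\infty$, because the harmonic series diverges.

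## IV. Generalization to Many Stationary Points

An error-correcting rule does nothing when the pattern is classified correctly. The number of idle steps is random, and this makes the distributions at times $i$ and $i+1$ nearly equal. This property of lazy Markov chains is classical [10, Ch. 5], and we include its short proof.

*Theorem 2:* Assume (A1) and (A2), with $Z$ arbitrary.

(a) For every $\epsilon\le\epsilon_0$, $\ \liminf_iM_i\le K\epsilon/\lambda(\mu)$.

(b) Assume also (A3), that $R$ is bounded on $\{\rho<\nu\}$ for some $\nu>0$, and that $\Pr\{\delta W=0\mid W\}\ge p>0$ for all $W$. Then, for all sufficiently small $\epsilon$,

$$\limsup_{i\to\infty}M_i\le K\epsilon/\lambda(\mu). \tag{8}$$

Part (a) is essentially Amari's argument. It is his whole theorem if, with him, one grants that $M_i$ converges. Part (b) dispenses with that premise.

*Proof:* Write $\lambda=\lambda(\mu)$. By (A1) and (A2),

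$$\epsilon\lambda M_i\le K\epsilon^2+\mathsf ER(W_i)-\mathsf ER(W_{i+1}).$$

A nonnegative sequence cannot fall by a fixed positive amount at every late step. This proves (a).

For (b), put $V=\min(R,N)$ and $v_i=\mathsf EV(W_i)$. We have $\delta V\le\delta R$ where $R<N$, and $\delta V\le0$ elsewhere. Therefore

$$\epsilon\lambda\bigl(M_i-\Pr\{R(W_i)\ge N\}\bigr)\le K\epsilon^2+v_i-v_{i+1}. \tag{9}$$

We may take $p<1$ and write the transition kernel as $pI+(1-p)Q$, where $Q$ is again a transition kernel. Let $u_k\in[0,N]$ be the expectation of $V$ after $k$ steps of $Q$ from $W_0$. Let $n=i+1$, and let $J$ be binomial with parameters $n,p$. The binomial theorem and the identity $j\binom nj=n\binom{n-1}{j-1}$ give

$$v_{i+1}=\mathsf E\,u_{n-J},\qquad v_i=\mathsf E\Bigl[\frac{J}{np}\,u_{n-J}\Bigr].$$

Since $J$ has mean $np$ and variance at most $np$,

$$|v_i-v_{i+1}|\le N\,\mathsf E\Bigl|\frac J{np}-1\Bigr|\le\frac N{\sqrt{np}}\to0. \tag{10}$$

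Thus $\limsup M_i\le K\epsilon/\lambda+\limsup\Pr\{R(W_i)\ge N\}$. The last term tends to zero as $N\to\infty$, by the lemma with $c=\sup_{\rho<\nu}R$, the constant $\lambda(\nu)$, and $b=N-c$. ∎

For a bounded risk one simply takes $N>\sup R$. Then (9) and (10) are the entire proof, and neither the lemma nor (A3) is needed.

## V. Linear Classifiers

Let $X$ be the pattern augmented by a last component $1$, and let $y=\pm1$ be its class. Let $\boldsymbol w$ be $W$ with its last component replaced by $0$, and put $w=|\boldsymbol w|$. A distance loss has the form $\ell=l(u_+)$, where $u=-yW^tX/w$ and $l(0)=0$. The correction vanishes for $u\le0$, and for $u>0$ it is

$$H=y\,l'(u)\Bigl(\frac Xw-\frac{W^tX}{w^3}\,\boldsymbol w\Bigr). \tag{11}$$

This is rule (15) of [1]. For $s>0$ it satisfies

$$R(sW)=R(W),\qquad H(x,sW)=H(x,W)/s,\qquad W^tH=0. \tag{12}$$

Consequently, the theorem is false for this rule if $W_{\rm op}$ is read as one fixed vector. With $C=I$ the length of $W_i$ never decreases, so a classifier started at $2W_{\rm op}$ never approaches $W_{\rm op}$. If $W_{\rm op}$ is instead read as the cone of stationary vectors, then (A2) fails, because $r(sW)=r(W)/s^2$. The original proof fails with it. We therefore either fix the scale or consider only the direction of $W$, which determines the decision.

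In both cases we assume the following.

- **(S)** On the unit sphere, $H$ is bounded, $\overline H=-\nabla R$, and $\nabla R$ is Lipschitz.

By (12), the same then holds on $|W|\ge\frac12$. From now on $Z$ denotes the stationary set on the unit sphere.

Condition (S) holds, for instance, when the patterns are bounded and have bounded densities, and $l$ has a Lipschitz derivative on $[0,d_0]$ and is constant on $[d_0,\infty)$. The loss $\min(d/d_0,1)$ proposed in [1] is of this kind. Near $w=0$, every pattern is farther than $d_0$ from the decision surface. There $\ell$ is locally constant, and it extends to $w=0$ with $H=0$. Elsewhere $u$ has bounded derivatives in $W$, so $H$ is bounded, and dominated convergence gives $\overline H=-\nabla R$. Moving $W$ a distance $t$ changes $H$ by $O(t)$, unless $u$ is within $O(t)$ of $0$ or $d_0$. That event has probability $O(t)$, so $\nabla R$ is Lipschitz.

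### Rescaled Weights

Let $|W_0|=1$, and divide $W$ by its length after each correction. The risk has a maximum as well as a minimum on the sphere, so Theorem 2 is the relevant statement.

*Corollary:* Assume (S). Suppose that the patterns have densities and that no linear decision is correct with probability one. Then the rescaled rule satisfies (8) for all sufficiently small $\epsilon$.

*Proof:* Rescaling does not alter $R$, so (3) gives (A1) and (A3). Compactness gives (A2) and the boundedness of $R$. The function $\Pr\{yW^tX>0\}$ is lower semicontinuous in $W$, by Fatou's lemma. If it vanished at $W$, then $-W$ would classify almost every pattern correctly. Hence it has a positive minimum $p$ on the sphere, and Theorem 2(b) applies. ∎

### Unrescaled Weights

When the scale is left free, the growth of $|W|$ lowers the effective learning constant [11]. The appropriate statement is then an almost sure one. It is a supplement to the convergence theorem, and nothing above depends on it. Its hypothesis on the stationary values is taken from stochastic approximation [12], and a similar result for AdaGrad is proved in [13]. We use the fact that a nonnegative supermartingale converges almost surely to a finite limit [3].

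*Theorem 3:* Assume (S), let $C$ be symmetric, and suppose that $R(Z)$ contains no interval. Then, for every $\epsilon>0$ and $W_0\ne0$, the distance from $W_i/|W_i|$ to $Z$ tends to zero with probability one.

*Proof:* The substitution $W\mapsto C^{-1/2}W$ reduces the problem to $C=I$. The letter $k$ will denote various constants. Put $\theta=W/|W|$, $\eta=\epsilon/|W|^2$, $h=H(x,\theta)$, and $m=\overline{|h|^2}$. By (12), one step replaces $\theta$ by the direction of $\theta+\eta h$, and $\eta$ by $\eta/(1+\eta^2|h|^2)$. Thus $\eta$ is nonincreasing and $1/\eta$ has bounded increments, and

$$\sum_i\eta_i=\infty,\qquad \eta^3m\le-k\,\overline{\delta\eta}. \tag{13}$$

Let $f$ be a smooth function of the direction, vanishing on $Z$, with $|\nabla f|\le|\nabla R|/2$. For $F=R+f$, the estimates (3) give

$$\overline{\delta F}\le-\tfrac12\eta\,r(\theta)+k\eta^2m,\qquad|\delta F|\le k\eta|h|.$$

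Take an interval $[\alpha,\beta]$ with rational ends, disjoint from $R(Z)$. By compactness, $r(\theta)\ge\lambda>0$ wherever $\alpha\le F\le\beta$. Put $\psi(s)=\int_{-\infty}^s(t-\alpha)_+^2(\beta-t)_+^2\,dt$. Then $\psi''$ is Lipschitz and $\psi'+|\psi''|\le k\sqrt{\psi'}$. Taylor's formula gives

$$\overline{\delta\psi(F)}\le-\tfrac12\lambda\eta\psi'(F)+k\eta^2m\sqrt{\psi'(F)}+k\eta^3m\le-\tfrac14\lambda\eta\psi'(F)+k\eta^3m,$$

where the last step uses $AB\le A^2/4+B^2$ and the boundedness of $m$. By (13),

$$\psi(F_i)+k\eta_i+\tfrac14\lambda\sum_{j<i}\eta_j\psi'(F_j)$$

is a nonnegative supermartingale. Its last two terms are monotone. Hence, almost surely and for all such intervals, $\psi(F_i)$ converges and $\sum\eta_j\psi'(F_j)<\infty$. Since $R(Z)$ is closed and contains no interval, the first fact forces $F_i$ to converge. The second, with (13), places the limit in $R(Z)$.

Apply this to $tf$ for every rational $t\in[0,1]$. Then $R(\theta_i)$ and $f(\theta_i)$ converge, and $\lim R(\theta_i)+t\lim f(\theta_i)\in R(Z)$ for all these $t$. This is possible only if $f(\theta_i)\to0$. Each point outside $Z$ admits a small bump function $f$ of the above kind which is positive there. Countably many of the sets $\{f>0\}$ cover the complement of $Z$. Almost surely, therefore, every limit point of $\theta_i$ lies in $Z$. ∎

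## VI. Conclusion

Under (A1)–(A3), the convergence theorem for a unimodal risk reduces to the single inequality (6), and the probabilities $M_i$ need not be known to converge. For many stationary points, under the conditions of Theorem 2(b), the idle steps of error correction lead to the same conclusion with Amari's constant $K\epsilon/\lambda(\mu)$.

Some cases of the linear classifier are left open. Condition (S) excludes the losses $d^k$, whose risk is unbounded near $w=0$. For separable patterns with rescaled weights we have only Theorem 2(a), which is what the original argument gives. Finally, when there are many stationary points, our results do not say which of them is approached.
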